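# When Should a Teacher Give Up? Permanent Mislearning in Ad Hoc Teams with Discounted Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the teacher–learner bandit model of ad hoc teamwork, a teacher who knows every arm can always bring its greedy teammate to the teammate's best arm. We ask whether an *optimal* teacher does so. With discounted infinite rewards, it sometimes gives up for good. For three arms, we determine the probability of this event up to a polylogarithmic factor as the discount factor $\gamma$ tends to 1. The probability is exponentially small in $1/(1-\gamma)$, with an explicit exponent. Any fixed amount of noise in the learner's *worse* arm lowers it by a further factor of about $\sqrt{1-\gamma}$. The exponent is the same for any number of arms.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

**General Terms:** Theory

**Keywords:** Ad Hoc Teams, Multi-armed Bandits, Teaching, Incomplete Learning

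## 1. INTRODUCTION

An agent in an ad hoc team [15] cannot reprogram its teammates, but it can influence them by example. Stone and Kraus [16] modeled this with a bandit shared by an informed teacher and a greedy learner. Barrett and Stone [3] moved the model to an infinite, discounted horizon and showed that teaching can be worth its cost.

An infinite horizon raises a new question: does the learner ever learn? The teacher could guarantee it by demonstrating the better arm whenever the learner prefers the worse one. However, demonstrations are paid for now and repaid later, and unlucky ones make the task longer. We find how likely an optimal teacher is to leave its teammate wrong forever. No formula for the optimal policy is known, so our proofs work from optimality alone.

Section 2 illustrates the question, and Section 3 gives the model. Section 4 proves the main result, for three arms, and Section 5 treats more arms. Section 6 discusses earlier work, and Section 7 lists what remains open.

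## 2. MOTIVATING EXAMPLE

Two robotic fishing boats share their profits and their logbook. The old boat can reach a bay and a reef, and it always visits the one with the better logged average. The new boat can also reach the open sea. It knows that the mean daily profits are 10 at sea, 9 in the bay and 8 at the reef. Profits in the bay are normal with standard deviation 10. The contract ends each day with probability $1/H$, which amounts to discounting by $\gamma=1-1/H$.

If the first trip to the bay goes badly, the old boat stays at the reef. The new boat can repair the bay's average by fishing there, at a cost of 1 per day. If these trips also go badly, the repair eventually takes too long to be worthwhile.

Suppose that the boats keep working indefinitely. If the reef pays exactly 8 every day, our results show that the old boat stays there forever with probability of order $2^{-H/50}$. If the reef's profits fluctuate at all, the probability falls to about $2^{-H/50}/\sqrt H$, because a poor spell at the reef tempts the new boat to try again.

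## 3. MULTI-ARMED BANDIT

The arms $\text{Arm}_*,\text{Arm}_1,\dots,\text{Arm}_z$ have means $\mu_*>\mu_1>\dots>\mu_z$. The $k$th pull of $\text{Arm}_i$ pays $X_{i,k}$. Payoffs are independent, identically distributed for each arm, and sub-Gaussian: $Ee^{\lambda(X_{i,k}-\mu_i)}\le e^{v\lambda^2/2}$ for some $v>0$ and all $\lambda$. This covers bounded and normal payoffs.

In each round $t=0,1,\dots$, the teacher pulls any arm and then the learner pulls one of $\text{Arm}_1,\dots,\text{Arm}_z$. Both agents see all results. The learner chooses an unseen arm if there is one, and otherwise an arm with the highest sample mean $\bar x_i$, with a fixed rule for ties. The teacher knows the distributions and maximizes the expected sum of both agents' payoffs, with round $t$ weighted by $\gamma^t$.

Optimal policies exist, and they almost surely choose maximizers in the Bellman equation [4]. For each $\gamma\in(0,1)$ we fix any optimal policy, modified on a null set so that it always chooses a maximizer.

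**LEMMA 1.** *Under any policy, the learner almost surely pulls a single arm $\text{Arm}_J$ from some round on, and each $\text{Arm}_i$ with $i<J$ is pulled only finitely often by the team.*

PROOF. Suppose that the learner pulls $\text{Arm}_j$ infinitely often, and that $\text{Arm}_i$ with $i<j$ is also pulled infinitely often. The strong law gives $\bar x_i>\bar x_j$ from some round on, contradicting greediness. □

**Definition 1.** *The team fails if $\text{Arm}_1$ is pulled only finitely often, or equivalently if $J\ne1$. Let $p(\gamma)$ be the probability of failure under the optimal policy, starting with no observations.*

Write
$$H=\frac1{1-\gamma},\qquad \Delta=\mu_1-\mu_2,\qquad c=\mu_*-\mu_1 .$$
Let $\xi_k=\mu_2-X_{1,k}$ and $\eta_k=X_{2,k}-\mu_2$, so that $E\xi=-\Delta$ and $E\eta=0$.

**Definition 2.** *After $n$ pulls of $\text{Arm}_1$ and $m$ pulls of $\text{Arm}_2$, the deficit is $D=D(n)=\sum_{k\le n}\xi_k$ and the surplus is $W=W(m)=\sum_{k\le m}\eta_k$. For $n,m\ge1$, the lead of $\text{Arm}_2$ is*
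$$Z=n(\bar x_2-\bar x_1)=D+nW/m .$$

We assume that $P(\xi>0)>0$, meaning that $\text{Arm}_1$ can pay less than $\mu_2$. Then there is a unique $\theta>0$ with $Ee^{\theta\xi}=1$. For normal payoffs, $\theta=2\Delta/\operatorname{Var}\xi$.

**Definition 3.** *The critical deficit $b$ and the benchmark probability $q$ are*
$$b=\Delta H\ln\Big(1+\frac\Delta c\Big),\qquad q=e^{-\theta b}=\Big(\frac{\mu_*-\mu_1}{\mu_*-\mu_2}\Big)^{\theta\Delta/(1-\gamma)} .$$

Intuitively, erasing a deficit $D$ takes $D/\Delta$ lessons. Each costs $c$, and afterwards the team gains $\Delta$ per round. The discounted totals balance near $D=b$.

## 4. THREE ARMS WITH SUB-GAUSSIAN DISTRIBUTIONS

**THEOREM 1.** *Let $z=2$.*

*(a) For every $\gamma\in(0,1)$, $p(\gamma)>0$.*

*(b) If the payoff of $\text{Arm}_2$ is constant, then $p(\gamma)=\Theta(q)$ as $\gamma\to1$.*

*(c) Otherwise, there are constants $A_1,A_2>0$ such that for all $\gamma$ close to 1,*
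$$A_1\frac q{\sqrt H}\;\le\;p(\gamma)\;\le\;A_2\frac{q\,(\ln H)^{16}}{\sqrt H}.$$

The intuition is as follows. The deficit reaches $b$ with probability about $q$, after $n=\Theta(H)$ pulls. The teacher then stops, but the learner keeps sampling $\text{Arm}_2$. A dip of size $\sqrt m$ in $W$ lowers the lead by about $H/\sqrt m$, which is enough to restart teaching until $m$ is about $H^2$. Failure therefore requires $W$ to avoid such dips from $m=H$ to $m=H^2$, and this has probability about $\sqrt{H/H^2}$.

**Conventions.** Except in Section 4.1, $H$ is large, and $\ell=\ln H$. Implied constants depend only on the arms and on parameters that we declare fixed. An event is *negligible* if its probability decays faster than every power of $H$. From a given state, $D'(k)$ and $W'(k)$ are the sums of the next $k$ values of $\xi$ and $\eta$, and $M_k=\max_{r\le k}|W'(r)|$.

Barrett and Stone [3, Sections 4.2–4.4] showed that with three arms it is never optimal for the teacher to pull $\text{Arm}_2$. So the teacher either *teaches* with $\text{Arm}_1$ or *passes* with $\text{Arm}_*$.

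The *gain* of a round is the sum of the means of the two arms pulled, minus $\mu_*+\mu_2$. Teaching contributes $-c$, and a learner's pull of $\text{Arm}_1$ contributes $\Delta$. The optimal expected discounted gain $V$ from any state satisfies $0\le V\le\Delta H$. Discounted gains are $O(H)$, so negligible events affect their expectations by $o(1)$.

We use four standard facts about a random walk $S_k$ with i.i.d. steps distributed as $U$.

- **(F1)** If $U$ is centered and sub-Gaussian with parameter $v$, then $P(\max_{k\le N}|S_k|\ge x)\le2e^{-x^2/(2vN)}$.
- **(F2)** If $\lambda>0$ and $Ee^{\lambda U}\le1$, then $P(\sup_kS_k\ge x)\le e^{-\lambda x}$ [1].
- **(F3)** If $EU>0$ and $EU^2<\infty$, the walk stays positive forever with positive probability. When it first exceeds $x\ge0$, its expected overshoot is at most $EU^2/EU$ [11]. By Wald's identity, this takes at most $x/EU+EU^2/(EU)^2$ steps in expectation.
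- **(F4)** Two events that are increasing in the steps are nonnegatively correlated [9].

By (F1) and a union bound, if $m=\Omega(H)$, then outside a negligible event
$$|W'(r)|\le(m+r)^{2/3}\quad\text{for all }r\ge0.\tag{1}$$
Similarly, for fixed $a>0$, outside a negligible event $|W(m)|\le m^{2/3}$ for all $m\ge aH$.

### 4.1 For every $\gamma$, the teacher should sometimes give up

Choose $\varepsilon>0$ with $P(\xi\ge3\varepsilon)>0$, and let $N$ be large. With positive probability, $\xi_1,\dots,\xi_N\ge3\varepsilon$ and $W(m)\ge-\varepsilon m$ for all $m$. On this event, while $n\le N$, the learner pulls $\text{Arm}_1$ only if it is unseen. Any round that starts with $n=N$ therefore has
$$m\ge N-2,\qquad \bar x_1\le\mu_2-3\varepsilon,\qquad \bar x_2\ge\mu_2-\varepsilon .$$

Fix $T$ with $\Delta H\gamma^T<c/2$. The probability that the learner pulls $\text{Arm}_1$ within $T$ rounds tends to 0 as $N\to\infty$, uniformly over these states and over policies. So for large $N$, teaching in these states has negative expected gain and is not optimal. Thus $n$ never exceeds $N$ on our event, which proves Theorem 1(a).

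### 4.2 The teacher should not give up far below the critical deficit

The *persistent* policy teaches exactly when $Z\ge0$. Call these rounds *bad*. Bad rounds gain at least $-c$, and all others gain $\Delta$. Every round contains a pull of $\text{Arm}_1$, so a persistent teacher never fails.

For any policy, if at most $N$ rounds gain less than $\Delta$ and each gains at least $-c$, then Jensen's inequality bounds the expected discounted gain below by
$$H\big((c+\Delta)E\gamma^N-c\big)\ge H\big((c+\Delta)\gamma^{EN}-c\big).\tag{2}$$
On failure, let $n_\infty$ and $D_\infty$ be the final values of $n$ and $D$.

**LEMMA 2.** *There is a constant $K_0$ such that $D_\infty\ge b-K_0$ almost surely on failure.*

PROOF. Let $V_t$ be the value at the start of round $t$. For $t\ge t_0$, it is at most $\Delta H$ times the conditional probability that $\text{Arm}_1$ is pulled in or after round $t_0$. By Lévy's zero–one law, $V_t\to0$ almost surely on failure.

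Along a failing run, $(n,D)$ is eventually constant, $m\to\infty$ and $W/m\to0$. Fix $u\in(0,\Delta/2)$, and consider switching to the persistent policy in round $t$. With conditional probability tending to 1, $\bar x_2$ never again exceeds $\mu_2+u$. In that case the number of bad rounds is at most
$$N_u=\#\{k\ge0: D_\infty+D'(k)+(n_\infty+k)u\ge0\}.$$
Apply (F3) to the first passage of $-D'(k)-ku$ above $(D_\infty+n_\infty u)^+$, and (F1) to later returns. This gives
$$EN_u\le\frac{(D_\infty+n_\infty u)^+}{\Delta-u}+O(1),$$
uniformly in $u$. Since $V_t\to0$, (2) forces $(c+\Delta)\gamma^{EN_u}\le c$. Let $u\to0$ and use $\ln(1/\gamma)\le1/(H-1)$. We obtain $D_\infty^+\ge b-O(1)$, and the right side is positive for large $H$. □

Lemma 2 and (F2) give $p(\gamma)=O(q)$, the upper bound in Theorem 1(b). We will also need to know that a nearly finished lesson is cheap to finish.

**LEMMA 3.** *Fix $a,L>0$. Suppose that the learner is about to move, with $m\ge aH$, $1\le n\le Lm$ and $|W|\le2m^{2/3}$. From this move on, the persistent policy has expected discounted gain at least $\Delta H-O(1+Z^+)$.*

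PROOF. Discard the negligible event on which (1) fails. Consider the start of a later round, after $k$ more pulls of $\text{Arm}_1$ and $r\le k+1$ more pulls of $\text{Arm}_2$. Both $w=W/m$ and
$$w'=\frac{W+W'(r)}{m+r}=w+\frac{W'(r)-rw}{m+r}$$
are $O(H^{-1/3})$. So the lead is
$$D+D'(k)+(n+k)w'\le Z+D'(k)+LM_{k+1}+O(H^{-1/3})(k+1).$$
For $k\ge\max(1,4Z/\Delta)$, (F1) shows that the right side is nonnegative with probability $O(e^{-\Omega(k)})$. Different rounds have different values of $k$, so the expected number of bad rounds is $O(1+Z^+)$. □

### 4.3 Beyond the critical deficit, the teacher should not teach while $\text{Arm}_2$ looks good

We first prepare two tools for bounding gains from above. Number the rounds from the current one, and let $C_t$ be the discounted cost of teaching through round $t$. If the learner pulls only $\text{Arm}_2$ before round $\tau$, then under an optimal policy
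$$V\le E[-C_\tau+\Delta H\gamma^\tau].\tag{3}$$
Terms containing $\gamma^\tau$ are 0 when $\tau=\infty$.

Next, for $0\le\rho=O(1)$, let $\alpha>0$ solve $\gamma Ee^{-\alpha(\xi+\rho\eta)}=1$, and put
$$f(x)=cH(e^{-\alpha x}-1).$$
Expanding the logarithm of the defining equation gives $\alpha=1/(\Delta H)+O(H^{-2})$. Since $H=1+\gamma H$,
$$-c+\gamma Ef(x+\xi+\rho\eta)=f(x),\qquad \gamma f(-b)=\Delta H+O(1).\tag{4}$$

**LEMMA 4.** *Fix $0<a<a'$. There is a constant $K$ such that teaching is not optimal in any state with*
$$aH\le n\le a'H,\quad n\le2m,\quad |W|\le m^{2/3},\quad D\ge b+K,\quad W\ge K\sqrt H-m/H .$$
*If the payoff of $\text{Arm}_2$ is constant, the last condition can be dropped.*

PROOF. Suppose that an optimal policy $\pi$ starts by teaching. We show that it must succeed soon with fair probability, and then that it cannot afford to. No implied constant below depends on $K$.

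*Step 1: success must come soon.* Let $\xi_0$ be the increment from the first lesson. Define a policy $\pi'$ that passes instead, privately draws an imaginary $\xi_0$, and then acts as $\pi$ would. Give the two runs the same $\xi_0$ and the same later payoffs. Let $\tau$ be the first round in which the learner pulls $\text{Arm}_1$ in either run. From then on, $\pi'$ is persistent.

At the learner's turn in round $\tau$, let the run of $\pi$ have count $n_\tau$ and deficit $D_\tau$, and put $w=(W+W'(\tau))/(m+\tau)$. The leads in the two runs are
$$D_\tau+n_\tau w\qquad\text{and}\qquad D_\tau-\xi_0+(n_\tau-1)w,\tag{5}$$
and at least one is nonpositive. When (1) holds, the second is therefore at most $|\xi_0|+1$, and Lemma 3 applies to $\pi'$. Since $\pi'$ saves $c$ in round 0, optimality of $\pi$ implies
$$c\le O\big(E[\gamma^\tau(1+|\xi_0|)]\big)+o(1).$$
By the Cauchy–Schwarz inequality,
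$$E\gamma^{2\tau}=\Omega(1).\tag{6}$$

*Step 2: success is too expensive.* Take $\rho=0$ in (4), and let
$$\psi(x)=f(x)+(cH\alpha/\theta)e^{\theta x}.$$
Then $\psi(0)=O(1)$, and $\psi\ge0$ because $f(x)\ge-cH\alpha x$. Also,
$$-c+\gamma E\psi(x+\xi)\le\psi(x)\qquad\text{and}\qquad\gamma\psi(x)\le\psi(x).$$
Let $D_t$ be the deficit after the teacher's move in round $t$. The process $-C_t+\gamma^{t+1}\psi(D_t-D)$, stopped at $\tau$, is a supermartingale that starts from $\psi(0)$ and is bounded below. Fatou's lemma, (3) and $V\ge0$ give
$$E\big[\gamma^\tau\big(\gamma f(D_\tau-D)-\Delta H\big)\big]\le O(1).$$
The function $f$ is convex and decreasing, with slope $-\Theta(1)$ at $-b$. Its tangent there, together with $D\ge b+K$ and (4), yields
$$E[\gamma^\tau(K-D_\tau)]\le O(1).\tag{7}$$

One of the leads in (5) is nonpositive, so $-D_\tau\ge-|\xi_0|+n'w$ for some $n'\in[n,n+\tau+1]$. By hypothesis, $w\ge-1/H+(K\sqrt H-M_\tau)/(m+\tau)$. Hence
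$$K-D_\tau\ge K\Big(1+\frac{aH^{3/2}}{m+\tau}\Big)-|\xi_0|-(a'H+\tau+1)\Big(\frac1H+\frac{M_\tau}m\Big).$$
Splitting time into blocks of length $H$ and using (F1) gives
$$E\sup_t\gamma^t(a'H+t+1)M_t=O(H^{3/2}).$$
Moreover, $\gamma^{-\tau}\ge1+\tau/H$ implies $\gamma^\tau(a'H+\tau+1)=O(H)$ and $m+\tau=O(m\gamma^{-\tau})$. Substituting in (7),
$$K(1+H^{3/2}/m)\,E\gamma^{2\tau}\le O(1+H^{3/2}/m).$$
This contradicts (6) if $K$ is large. If $\text{Arm}_2$ is constant, then $w=0$ and $-D_\tau\ge-|\xi_0|$, so (7) contradicts (6) directly. □

### 4.4 The teacher gives up with probability at least of order $q/\sqrt H$

Let $Q$ be the law under which the $\xi_k$ are i.i.d. with distribution $e^{\theta x}P(\xi\in dx)$. The other arms and the teacher's decision rule are unchanged. If an event $B$ depends on $\text{Arm}_1$ only through its first $n$ payoffs, then
$$P(B)=E_Q[e^{-\theta D(n)};B].\tag{8}$$
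By convexity, $d=E_Q\xi>0$. Put $\delta=d/2$, $a=b/(2dH)$ and $a'=2b/(dH)$, which do not depend on $H$. Take $K$ from Lemma 4, and let $\nu$ be the first $n$ with $D(n)>b+K$.

Let $B_1$ be the event that $aH\le\nu\le a'H$ and $D(n)>\delta n$ for $1\le n\le\nu$. By (F3) and the strong law, $Q(B_1)=\Omega(1)$. By (F3) and Markov's inequality, this remains true if we also require the overshoot at $\nu$ to be at most a large constant. Applying (8) to each value of $\nu$ gives $P(B_1)=\Omega(q)$.

Suppose that $\text{Arm}_2$ is not constant, and put $m_0=\lceil aH/2\rceil$. Let $B_2$ be the event that

1. $W(m)\ge-\delta m$ for all $m$;
2. $W(m)\ge K\sqrt H-m/H$ for all $m\ge m_0$;
3. $|W(m)|\le m^{2/3}$ for all $m\ge m_0$.

The first condition has constant positive probability. The second holds if $W(m_0)\ge(K+1)\sqrt H$ and the later increments satisfy $W'(r)+r/H>-\sqrt H$ for all $r$. By the central limit theorem, and (F2) with $\lambda=2/(vH)$, its probability is at least
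$$\Omega(1)\big(1-e^{-2/(v\sqrt H)}\big)=\Omega(H^{-1/2}).$$
These two conditions are increasing events, and failure of the third is negligible. By (F4), $P(B_2)=\Omega(H^{-1/2})$.

On $B_1\cap B_2$, we have $\bar x_1<\mu_2-\delta\le\bar x_2$ while $n\le\nu$. During this time the learner pulls $\text{Arm}_1$ only if it is unseen, so $m\ge n-2$. Lemma 4 applies to every round that starts with $n=\nu$. Thus $n$ never exceeds $\nu$, and the team fails.

Since $B_1$ and $B_2$ are independent, the lower bound in Theorem 1(c) follows. If $\text{Arm}_2$ is constant, $B_1$ alone implies failure, which completes Theorem 1(b).

### 4.5 The teacher should not put off a worthwhile lesson

For the upper bound, we must show that the teacher uses a dip in $W$ before it ends. This takes an argument, because waiting has value too: the dip might deepen.

**Definition 4.** *A state is regular if $n\ge1$, $m\ge H$, $|W|\le\ell\sqrt m$ and $\delta n-\ell^2\le D\le2b$. For such a state, put*
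$$k_0=\frac{D^+}\Delta,\qquad \rho=\frac{n+k_0}{m+k_0},\qquad Y=D+\rho W,\qquad \sigma=1+\frac{H^{3/2}}m .$$
*Its slack is $s=b-Y$.*

Here $Y$ adjusts the deficit by the weight that $W$ will have when the lesson ends.

**LEMMA 5.** *From a regular state with $s\ge\ell^6\sigma$, with probability at least $1/2$ under optimal play, $\text{Arm}_1$ is pulled within $\lceil\ell^6H/s\rceil$ rounds.*

PROOF. Regularity gives $n+k_0=O(D^++\ell^2)=O(H)$. Hence $\rho=O(H/m)$ and $\rho|W|=o(D^++\ell^2)$. It follows that $-2\ell^2\le Y\le b$ and $s=O(H)$. Let $\tau$ be the first round in which the learner pulls $\text{Arm}_1$.

*Step 1: the lead is nearly a random walk.* Suppose that by the learner's turn in round $t\le\tau$, the teacher has taught $k$ times and passed $j=t+1-k$ times. Define
$$\begin{aligned}Z_t&=D+D'(k)+\frac{n+k}{m+t}\big(W+W'(t)\big),\\ Y_t&=D+D'(k)+\rho\big(W+W'(t+1)\big).\end{aligned}$$
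Thus $Z_t$ is the lead that the learner sees. Starting from $Y_{-1}=Y$, each round adds to $Y_t$ a fresh copy of $\rho\eta$, and also a fresh $\xi$ if the teacher teaches.

Let $G$ be the event that, for all $1\le i\le\ell^2H+1$,
$$|D'(i)+\Delta i|\le\ell^2\sqrt H,\qquad |W'(i)|\le\ell^2\sqrt H,\qquad |W'(i)-W'(i-1)|\le\ell .$$
Its complement is negligible by (F1). On $G$, for $t\le\min(\tau,\ell^2H)$, we have $|W+W'(t)|\le2\ell^2\sqrt m$ and
$$\Delta|k-k_0|\le|Y_t|+O(\ell^2\sqrt H).$$
Since $|t-k_0|\le|k-k_0|+j+1$, we also have
$$\Big|\frac{n+k}{m+t}-\rho\Big|=O\Big(\frac{|k-k_0|+1}m+\frac{jH}{m^2}\Big).$$
Put $\kappa=\ell^3Hm^{-3/2}$. These estimates combine to give
$$\begin{aligned}|Z_t-Y_t|&\le O(\ell^2/\sqrt H)|Y_t|+O(\ell^4)+O(\kappa j/\ell)\\&\le\tfrac12\big(|Y_t|+\ell^5+\kappa j\big).\end{aligned}\tag{9}$$

*Step 2: the value of teaching at once.* Consider teaching through round $\tau$ and being persistent afterwards. Let $N$ be the number of steps that a walk from $Y$ with increments $\xi+\rho\eta$ takes to fall below $-\ell^5$. By (F3), $EN\le Y/\Delta+O(\ell^5)$.

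On $G$ we have $N\le\ell^2H$, and (9) with $j=0$ gives $\tau+1\le N$. Lemma 3 then applies in round $\tau$ with $Z\le0$, so the later rounds lose only $O(1)$. By (2) and $(c+\Delta)e^{-b/(\Delta H)}=c$,
$$V\ge cH\big(e^{s/(\Delta H)}-1\big)-O(\ell^5).\tag{10}$$

*Step 3: each pass costs $\Omega(s/H)$.* Now follow the optimal policy, and track
$$x_t=Y_t-b-\ell^5-\kappa j,\qquad x_{-1}=-s-\ell^5 .$$
Take $f$ from (4) with the present $\rho$. Put $\omega=\ell^2/s$, $h(x)=e^{\omega(x+s)}$ and $\psi=f+h$. We have
$$f(x)=\Omega(s)\ \text{ if }x\le-s/2,\qquad h(x)\ge e^{\ell^2/2}\ \text{ if }x>-s/2.\tag{11}$$
As $f\ge-cH$, it follows that $\psi\ge0$ everywhere.

A teaching round adds $\xi+\rho\eta$ to $x$. This increment has mean $-\Delta$ and $\omega\le\ell^{-4}$, so $Ee^{\omega(\xi+\rho\eta)}\le1$. By (4),
$$-c+\gamma E\psi(x+\xi+\rho\eta)\le\psi(x).$$

A passing round adds $\rho\eta-\kappa$. The hypothesis on $s$ gives $\omega\rho=o(H^{-1/2})$, so
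$$\gamma Eh(x+\rho\eta-\kappa)\le\Big(1-\frac1{2H}\Big)h(x).$$
Since $\rho^2/H=O(\kappa)$, we have $Ee^{-\alpha(\rho\eta-\kappa)}=1+\zeta$ with $0\le\zeta=O(\kappa/H)$. Therefore
$$\gamma Ef(x+\rho\eta-\kappa)=f(x)-(1-\gamma\zeta H)\frac{f(x)}H+\gamma\zeta cH .$$
Now $\kappa=o(1)$ and $\kappa H\le\ell^3\sigma=o(s)$. Adding the last two displays and using (11), we obtain for all $x$
$$\gamma E\psi(x+\rho\eta-\kappa)\le\psi(x)-\frac{(1-o(1))f(x)+h(x)/2-o(s)}H\le\psi(x)-\frac{c_0s}H,$$
where $c_0>0$ is a constant.

Let $\Pi$ be the discounted number of passes through round $\tau$. The supermartingale argument of Lemma 4 now gives
$$E\Big[-C_\tau+\frac{c_0s}H\Pi+\gamma^{\tau+1}\psi(x_\tau)\Big]\le\psi(x_{-1})\le cH\big(e^{s/(\Delta H)}-1\big)+O(\ell^5).$$
On $G\cap\{\tau\le\ell^2H\}$, (9) and $Z_\tau\le0$ imply $x_\tau\le-b$, and hence $\gamma\psi(x_\tau)\ge\Delta H-O(1)$ by (4). The remaining outcomes contribute $o(1)$ to $E[\Delta H\gamma^\tau]$. Comparing with (3) and (10), we conclude that
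$$E\Pi=O(\ell^5H/s).$$

Let $T=\lceil\ell^6H/s\rceil\le H+1$. If $\text{Arm}_1$ is not pulled in the first $T$ rounds, then $\Pi\ge T\gamma^H\ge T/4$. By Markov's inequality, this has probability $O(1/\ell)$. □

### 4.6 Noise in $\text{Arm}_2$ brings the teacher back

Assume that $\text{Arm}_2$ is not constant. Let $B$ be the event that the team fails with $D_\infty\le b+\ell^2$. Lemma 2, (F2), and (8) applied to each value of $n_\infty$ give
$$p(\gamma)\le e^{\theta K_0}q\,Q(B)+qe^{-\theta\ell^2}.\tag{12}$$
Put $R(m)=W(m)+\ell^8(\sqrt H+m/H)$. A *dip* is an integer $m\in[H,H^2]$ with $R(m)\le0$.

**LEMMA 6.** *Under $Q$, the event that $B$ occurs and there is a dip is negligible.*

PROOF. A *stall* is an interval of rounds that starts in a state covered by Lemma 5, has the length given there, and contains no pull of $\text{Arm}_1$. Whether it occurs does not depend on the unseen payoffs of $\text{Arm}_1$. So its conditional probability is at most $1/2$ under $Q$ as well.

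The following hold outside a $Q$-negligible event, by union bounds and, respectively, (F2), (F1) and the preceding observation.

1. $D(n')-D(n)\ge\delta(n'-n)-\ell^2$ whenever $0\le n\le H^2$ and $n'\ge n$.
2. $|W(m)|\le\ell\sqrt m$ for $H\le m\le2H^2$, and $|W(m+r)-W(m)|\le\ell^6\sqrt H$ for $m\le H^2$ and $r\le\ell^{10}H$.
3. No sequence of $\lceil\ell^2\rceil$ consecutive stalls starts by round $3H^2$.

Assume these statements, that $B$ occurs, and that $m_1$ is a dip. Consider the rounds that start with $m_1\le m\le m_1+\ell^{10}H$. There are at least $\ell^{10}H$ of them, because on failure $m$ tends to infinity in steps of at most one per round. By statement 2, each has
$$W\le-\ell^7(\sqrt H+m/H)=-\ell^7\sigma m/H .$$
By statement 1, $n_\infty=O(H)$, and for $n\le n_\infty$,
$$\delta n-\ell^2\le D(n)\le b+2\ell^2-\delta(n_\infty-n).$$
So these rounds start in regular states, and their indices are at most $n+m\le3H^2$.

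Their slack is $s=b-D+\rho|W|$. If $D<b/2$, then $s\ge b/2$. If $D\ge b/2$, then $\rho=\Omega(H/m)$, and so $s\ge\delta(n_\infty-n)+\Omega(\ell^7\sigma)$. In both cases,
$$s\ge\ell^6\sigma\qquad\text{and}\qquad s=\Omega(n_\infty-n+1).$$
By statement 3, at most $O(\ell^8H/(n_\infty-n+1))$ of these rounds start with any given value of $n$. Summing over $n$ gives $O(\ell^9H)$ rounds in all, a contradiction. □

**LEMMA 7.** *The probability that there is no dip is $O(\ell^{16}/\sqrt H)$, under both $P$ and $Q$.*

PROOF. The walk $R$ has the same law under both measures, with drift $\varepsilon=\ell^8/H$. Let $\lambda=3\varepsilon/\operatorname{Var}\eta$. Then $\ln Ee^{-\lambda\eta}=(3/2+o(1))\lambda\varepsilon$, so $1-e^{-\lambda R(m)}$ is a supermartingale.

Let $m_0=\lceil H\rceil$ and $m_1=\lfloor H^2\rfloor$. Let $T$ be the first dip, or $m_1$ if there is none. Optional stopping gives
$$E\big[1-e^{-\lambda R(T)};R(m_0)>0\big]\le\lambda E[R(m_0)^+]=O(\ell^{16}/\sqrt H).$$
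If the first dip comes after $m_0$, then $R(T)\ge-\max_{k\le m_1}|\eta_k|$. By the sub-Gaussian tail bound, these outcomes contribute at least $-O(\lambda\ell)$ to the left side. If there is no dip, the integrand is nonnegative. It is then at least $1/2$ unless $W(m_1)<-\ell H$, which is negligible. The bound follows. □

Lemmas 6 and 7 give $Q(B)=O(\ell^{16}/\sqrt H)$. With (12), this completes the proof of Theorem 1.

## 5. MORE THAN THREE ARMS

Extra arms give the learner more ways to go wrong, but they do not change the exponent. For $i<j$, define $b_{ij}$ and $q_{ij}$ as $b$ and $q$, with $\text{Arm}_i$ and $\text{Arm}_j$ in place of $\text{Arm}_1$ and $\text{Arm}_2$. Set $q_{ij}=0$ if $\text{Arm}_i$ never pays less than $\mu_j$. In this section we assume nothing about which arms an optimal teacher pulls.

**THEOREM 2.** *Let $z\ge2$, and suppose that none of the learner's arms has constant payoffs. As $\gamma\to1$,*
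$$P(J=j)=O\Big(\prod_{i<j}q_{ij}\Big)\quad(j\ge2),\qquad (1-\gamma)\ln p(\gamma)\to-\theta\Delta\ln\frac{\mu_*-\mu_2}{\mu_*-\mu_1}.$$

PROOF. *Upper bounds.* We first show that on $\{J=j\}$, the sample mean of every other learner arm has a limit strictly below $\mu_j$. For arms pulled infinitely often, this follows from Lemma 1. For the others, note that a centered, nonconstant random walk is negative at two consecutive times infinitely often. The count of $\text{Arm}_j$ grows by at most two per round, so the learner chooses it infinitely often while $\bar x_j<\mu_j$. The frozen sample means must therefore be below $\mu_j$.

Fix $i<j$, and repeat the proof of Lemma 2 with gains measured relative to $\mu_*+\mu_j$. Lévy's law gives $\limsup V_t\le0$ on $\{J=j\}$. The persistent policy now pulls $\text{Arm}_i$ unless it has the strictly highest sample mean. If this policy starts in round $t$, then with probability tending to 1, $\bar x_j$ stays above the sample means of all learner arms other than $\text{Arm}_i$ and $\text{Arm}_j$. Those arms then play no part, and the calculation in Lemma 2 gives
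$$\sup_n\sum_{k\le n}(\mu_j-X_{i,k})\ge b_{ij}-O(1).$$
These events are independent for different $i$, so (F2) gives the product bound. Since $\mu_j\le\mu_2$ and $b_{1j}\ge b$, the case $i=1$ also shows that failure implies $\sup_nD(n)\ge b-O(1)$. Hence $p(\gamma)=O(q)$.

*Lower bound.* Fix $\varepsilon>0$, and decrease $\delta$ if necessary so that $\delta<\mu_2-\mu_i$ for all $i\ge3$. Let $\nu$ be the first $n$ with $D(n)>(1+3\varepsilon)b$. As in Section 4.4, for suitable constants $0<a<a'$, the following hold together with probability $\Omega(q^{1+3\varepsilon})$:

- $aH\le\nu\le a'H$, and $D(n)>\delta n$ for $1\le n\le\nu$;
- $W(m)\ge-\delta m/2$ for all $m$, and $|W(m)|\le m^{2/3}$ for $m\ge aH/2$;
- for every $i\ge3$, all sample means of $\text{Arm}_i$ are at most $\mu_2-\delta$.

On this event, while $n\le\nu$, the learner pulls only $\text{Arm}_2$ and unseen arms. So a round that starts with $n=\nu$ has $m\ge aH/2$. From such a state, (1) shows that outside a negligible event $\bar x_2$ stays within $o(1)$ of $\mu_2$ forever. Passing forever therefore has expected gain at least $-o(1)$.

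Suppose instead that the teacher pulls $\text{Arm}_1$ now. If the learner never pulls $\text{Arm}_1$, the discounted gain is at most $-c$. Otherwise, suppose that it first does so in round $\tau$, after $k$ lessons. This requires $\bar x_1\ge\bar x_2$, so by (F1), outside a negligible event, $k-1\ge(1+\varepsilon)b/\Delta$. The lessons after the first then cost at least
$$c\sum_{r=0}^{k-2}\gamma^{\tau-r}=c\gamma^{\tau+1}H\big(\gamma^{-(k-1)}-1\big)\ge c\gamma^{\tau+1}H\big((1+\Delta/c)^{1+\varepsilon}-1\big)\ge\Delta H\gamma^\tau .$$
This cancels everything that the learner can gain, so the expected gain is at most $-c+o(1)$.

Thus the optimal teacher never takes $n$ beyond $\nu$, and $p(\gamma)=\Omega(q^{1+3\varepsilon})$. Since $\varepsilon$ was arbitrary, the limit follows. □

## 6. RELATED WORK

Stone et al. [15] posed the ad hoc teamwork challenge. The teacher–learner bandit is due to Stone and Kraus [16], who studied finitely many rounds. The closest work is that of Barrett and Stone [3]. We use their discounted model and their result on $\text{Arm}_2$, and the imaginary lesson in Lemma 4 adapts the simulation arguments of both papers. Those papers ask which pull the teacher should make next. To our knowledge, neither they nor later work determine where optimal teaching leaves the learner in the long run.

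Rothschild [14] showed that an optimal discounted Bayesian agent can settle on an inferior arm, and Brezzi and Lai [5] gave a general version. Their agent does not know which arm is best, whereas our teacher knows that the learner is wrong. Banihashem et al. [2] bound the failure probabilities of greedy and other myopic agents who act without a teacher. Chan et al. [7] and Peltola et al. [13] study helping a bandit learner by intercepting its choices or supplying its feedback. Our teacher can only buy honest samples.

Work on persuasion by public experiments also features a sender who decides when to stop producing evidence [6, 8, 10]. In our model the receiver keeps sampling a rival arm while the sender rests, and this produces the factor $\sqrt{1-\gamma}$. The incentive to delay that Lemma 5 controls is a form of the value of waiting studied by McDonald and Siegel [12]. The root $\theta$ and the change of measure (8) come from Cramér–Lundberg ruin theory [1].

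## 7. CONCLUSIONS AND FUTURE WORK

An optimal teacher with complete knowledge sometimes leaves its teammate on the wrong arm forever. We found the exact exponent of this probability for any number of arms. For three arms we also found its polynomial factor, which shows that noise in the worse arm protects a learner with a patient teacher.

The bounds in Theorem 1(c) differ by a factor of $(\ln H)^{16}$. We expect the lower bound to be the true order, but have not proved this. With more arms, the polynomial factor remains open, as does the tightness of the product bound for $j\ge3$. Heavy-tailed payoffs, for which a single bad demonstration can create a critical deficit, will need different methods.
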